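\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{When More Blur Means Less Information: a Classification of Point Spread Functions, applied to Deblurring with Continuously Varying Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study blurs on $\R^d$ generated by one even, atomless point spread function (PSF) whose width varies continuously between two positive bounds. We determine all PSFs for which widening the blur at every point always amounts to averaging the blurred image. They are the Gaussian scale mixtures driven by a L\'evy process without negative jumps. The class contains the Gaussian, Moffat and Kolmogorov profiles, and the Gaussians are its only members with all moments finite. For every member, the spatially varying blur is injective on bounded images and reduces exactly to the uniform blur of maximal width. For the isotropic Gaussian with semiconvex squared width, the reduction extends to white noise and Poisson noise, with an explicit constant. Continuity cannot be dropped: a width map with jumps, or three Gaussian kernels combined by masks, can annihilate a nonzero image.
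\end{abstract}

\section{Introduction}

Non-blind deblurring is the recovery of an image $x$ from
\begin{equation}\label{eq:inverse}
y=Hx+\varepsilon ,
\end{equation}
where $H$ is a known blur and $\varepsilon$ is noise. When $H$ is a convolution, the Fourier transform tells us what the data determine. It also gives in closed form the proximal step needed by Plug \& Play (PnP) methods~\cite{pnp}. Both advantages are lost when the kernel depends on the position. A common model for this case is that of Nagy and O'Leary~\cite{nagy},
\begin{equation}\label{eq:oleary}
H=\sum_{i=1}^P U_iK_i,\qquad U_i\ge0,\qquad \sum_{i=1}^P U_i=\Id ,
\end{equation}
with convolutions $K_i$ and pointwise masks $U_i$. Another gives each point its own Gaussian width~\cite{jackson}.

Work on these models has concentrated on computation. Fast approximations of $H$ are studied in~\cite{denis,escande}. Laroche, Almansa, Coupet\'e and Tassano~\cite{laroche} avoid the proximal step of~\eqref{eq:oleary} with a linearized PnP-ADMM. Their convergence theorem treats $H$ as an arbitrary matrix, so it leaves two questions unanswered. If each kernel is injective, is $H$ injective? Can the problem be turned into a uniform one, for which the proximal step is explicit? Some special blurs become convolutions after a change of coordinates~\cite{sawchuk}. In astronomy, PSFs are matched approximately by fitting a spatially varying kernel~\cite{alard}. We are not aware of an exact result for general width maps.

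We answer both questions through a comparison principle: an image that is more blurred at every point should be an average of the less blurred one. Theorem~\ref{thm:main} identifies all even, atomless PSFs that obey this principle for continuous width maps. For them, both answers are positive. Theorem~\ref{thm:noise} shows that, for a Gaussian PSF of width $r$ with $\nabla^2(r^2)\succeq -M\,\Id$, the reduction multiplies the noise variance by at most $1+dM/2$. For~\eqref{eq:oleary} with arbitrary masks on a pixel grid, Proposition~\ref{prop:masks} gives the exact condition for a reduction by averaging. Theorem~\ref{thm:ghost} shows that three Gaussian kernels can already destroy injectivity.

The closest earlier ideas come from scale-space theory. The Gaussian is singled out there by forbidding the creation of zero crossings~\cite{babaud,yuille}, and the parabolic maximum principle is used for reconstruction from zero crossings in~\cite{hummel}. Semigroup axioms lead to the stable kernels of all indices in $(0,2]$~\cite{duits}. Our principle selects a different class: it contains all Moffat kernels, and the stable kernels only for indices in $[1,2]$. For Gaussian and Moffat kernels, the sufficiency part of Theorem~\ref{thm:main} is the maximum principle for the heat equation and for the extension equation of~\cite{molchanov,caffarelli}. The new parts are the full class, its necessity, the noise bound and the invisible images. The proof of necessity adapts Hunt's derivation of generators on Lie groups~\cite{hunt}. The stopping rule in Theorem~\ref{thm:noise} is a Root barrier~\cite{root}, and its analysis is related to the link between such barriers and optimal stopping~\cite{coxwang}.

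\section{Model}

We first define the blur and state the classification. We then turn to noisy data and to masks. All proofs are in the Appendix.

\subsection{Blur with varying width}

\begin{assumption}\label{ass}
The PSF $k$ is a probability measure on $\R^d$, $d\ge1$, which is invariant under $z\mapsto-z$ and has no atoms.
\end{assumption}

Let $Y$ have law $k$, and write $\hat k(\theta)=\E e^{i\langle\theta,Y\rangle}$. A \emph{width map} is a Borel function $r:\R^d\to(0,\infty)$ that is bounded above and bounded away from zero. The associated blur is
\begin{equation}\label{eq:H}
(H_rx)(p)=\E\,x\big(p+r(p)Y\big),\qquad p\in\R^d .
\end{equation}
If $r$ equals a constant $b$, this is a convolution, denoted by $K_b$. If $r$ takes finitely many values, it is the model~\eqref{eq:oleary} with binary masks. Unless stated otherwise, images are bounded Borel functions and $\|\cdot\|_\infty$ is the supremum over all points.

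By an \emph{averaging} we mean a Markov kernel $W$. It acts by $(Wg)(p)=\int g(q)\,W(p,dq)$, where each $W(p,\cdot)$ is a probability measure.

\subsection{Comparison principle}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(i)] $\|H_{r'}x\|_\infty\le\|H_rx\|_\infty$ for all continuous width maps $r\le r'$ and all images $x$.
\item[(ii)] For all continuous width maps $r\le r'$, there is an averaging $W$ such that $H_{r'}=WH_r$.
\item[(iii)] There are a positive semidefinite matrix $\Sigma\ne0$ and a real L\'evy process $\xi$, with no negative jumps and with $\xi_t\to-\infty$ almost surely, such that
\begin{equation}\label{eq:class}
\hat k(\theta)=\E\exp\Big(-\tfrac12\,\theta^T\Sigma\theta\,J\Big),\qquad J=\int_0^\infty e^{2\xi_t}\,dt .
\end{equation}
\end{itemize}
When they hold and $r$ is a continuous width map, $H_rx=0$ implies $x=0$ almost everywhere.
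\end{theorem}

No modulus of continuity enters the statement. Condition (iii) has a geometric meaning. The blurred values at all positions and widths form a function on a half-space, and $H_rx$ is its restriction to the graph of $r$. To recover the values above the graph, we use a random path that cannot pass below the graph without meeting it. Since the graph is arbitrary, the path may diffuse in any direction, but it may only jump straight up. Invariance under translations and dilations then leads to~\eqref{eq:class}.

\subsection{Reduction to uniform deblurring}

Let $k$ satisfy (iii), let $r$ be continuous, and take $r'=b\ge\sup r$. From~\eqref{eq:inverse} we get
\[
Wy=K_bx+W\varepsilon,\qquad \|W\varepsilon\|_\infty\le\|\varepsilon\|_\infty .
\]
Every recovery guarantee for the uniform blur $K_b$ under bounded noise therefore holds for $H_r$, with the same constants. One may also choose $r'$ constant on separated patches. This gives exactly uniform data on each patch, at a width adapted to that patch.

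Random noise requires more, because an averaging could concentrate its weight on a small set. For Gaussian blur, a one-sided curvature bound prevents this.

\begin{theorem}\label{thm:noise}
Let $k=\mathcal N(0,\Id)$. Let $r\le b$ be a width map such that $r(p)^2+\frac M2|p|^2$ is convex, where $M\ge0$, and set $C=1+dM/2$. There is an averaging $W$ with $K_b=WH_r$ and
\begin{equation}\label{eq:column}
\int_{\R^d}W(p,A)\,dp\le C\,|A|\qquad\text{for all Borel sets }A .
\end{equation}
In particular $\|K_bx\|_2^2\le C\|H_rx\|_2^2$ for $x\in L^2(\R^d)$. Moreover, without knowing $x$:
\begin{itemize}
\item[(a)] from $H_rx$ observed in white Gaussian noise of variance $\sigma^2$, with $x\in L^2$, one can simulate exactly $K_bx$ observed in white Gaussian noise of variance $C\sigma^2$;
\item[(b)] from a Poisson process of intensity $H_rx$, with $x\ge0$ bounded, one can simulate exactly a Poisson process of intensity $K_bx/C$.
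\end{itemize}
\end{theorem}

These are identities in law. They transfer any estimator for uniform blur, together with its risk, for every prior and every loss. Algorithm~\ref{alg} states the reduction for white noise. Its last step can be a PnP-ADMM whose proximal step is diagonal in the Fourier domain.

\begin{algorithm}[h]
\caption{Reduction to uniform Gaussian blur}\label{alg}
\begin{algorithmic}
\Require $y$, $r$, $b$, $\sigma$, $C$, an independent unit white noise $\varepsilon'$
\State $y'\gets Wy$ \Comment{heat flow on $\{t>r(p)^2\}$ with boundary data $y$, read at $t=b^2$}
\State $y'\gets y'+\sigma\,(C\,\Id-WW^*)^{1/2}\varepsilon'$
\State Deblur $y'$ for the uniform kernel $K_b$ and the noise variance $C\sigma^2$
\end{algorithmic}
\end{algorithm}

The constant $M$ is dimensionless and is small for slowly varying blur. For example, let $d=2$ and $r(p)^2=14.5+10.5\cos(\pi p_1/500)$, so that the width goes from $2$ to $5$ over a distance of $500$. Then $C<1.0005$. The real price of the reduction is that all regions are brought to the largest width.

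\subsection{Arbitrary masks}

We now consider~\eqref{eq:oleary} on a finite set of pixels, where the $K_i$ are stochastic matrices and the $U_i$ are diagonal. The kernel $K_P$ plays the role of the widest blur.

\begin{proposition}\label{prop:masks}
If $K_P$ is invertible, the following are equivalent.
\begin{itemize}
\item[(i)] $\|K_Px\|_\infty\le\|Hx\|_\infty$ for all binary masks and all $x$.
\item[(ii)] For all masks, $H$ is invertible and $K_PH^{-1}$ is a stochastic matrix.
\item[(iii)] For every $i$, the off-diagonal entries of $K_iK_P^{-1}$ are nonpositive.
\end{itemize}
\end{proposition}

For example, let $K_i=(\Id-t_i\Delta)^{-1}$, where $\Delta$ is the discrete Laplacian and $0<t_i\le t_P$. Then (iii) holds, because
\begin{equation}\label{eq:resolvent}
K_iK_P^{-1}=\frac{t_P}{t_i}\,\Id-\Big(\frac{t_P}{t_i}-1\Big)K_i .
\end{equation}
This mechanism differs from that of Theorem~\ref{thm:main}. On $\R^d$, the same identity gives $\|K_bx\|_\infty\le\|H_rx\|_\infty$ for $\hat k(\theta)=(1+|\theta|^2)^{-1}$ and every width map $r\le b$ (Appendix~\ref{app:masks}). Yet this PSF fails Theorem~\ref{thm:main}(i), by Proposition~\ref{prop:examples} below. Thus Theorem~\ref{thm:main} characterizes the comparison of all pairs of continuous width maps. Its condition is sufficient for a reduction to uniform blur, but not necessary.

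\section{Examples}

This section decides which standard PSFs satisfy Theorem~\ref{thm:main}, and then shows what happens without continuity.

\subsection{Point spread functions}

\begin{proposition}\label{prop:examples}
The conditions of Theorem~\ref{thm:main} hold for:
\begin{itemize}
\item[(a)] every centered Gaussian with nonzero covariance;
\item[(b)] every Moffat density~\cite{moffat}, proportional to $(1+|z|^2)^{-\beta}$ with $\beta>d/2$;
\item[(c)] $\hat k(\theta)=e^{-|\theta|^\alpha}$ with $1\le\alpha\le2$, which includes the long-exposure Kolmogorov profile $\alpha=5/3$~\cite{fried}.
\end{itemize}
Conversely, let $k$ satisfy these conditions. Then:
\begin{itemize}
\item[(d)] $0<\hat k(\theta)\le c_1\exp\big(-c_2\sqrt{\theta^T\Sigma\theta}\big)$ for some constants $c_1,c_2>0$;
\item[(e)] if all moments of $k$ are finite, $k$ is Gaussian.
\end{itemize}
\end{proposition}

By (d), the threshold $\alpha=1$ in (c) is sharp, and the Airy pattern is excluded. By (e), the principle fails for disks, box-shaped motion blur, truncated Gaussians, exponential profiles and mixtures of two distinct centered Gaussians. For each of these there are continuous width maps $r\le r'$ and two images that are further apart in sup norm after the stronger blur than after the weaker one.

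\subsection{Invisible images}

\begin{theorem}\label{thm:ghost}
\leavevmode
\begin{itemize}
\item[(a)] Let $P=2$ in~\eqref{eq:oleary}, and let both kernels have positive Fourier transforms. For any masks, $H$ annihilates no nonzero image that is square integrable, or bounded and periodic. The same holds on a periodic pixel grid.
\item[(b)] Let $k=\mathcal N(0,\Id)$ and $0<r_1<r_2<r_3$. There are smooth periodic masks and a trigonometric polynomial $x$ such that
\[
\sum_{i=1}^3U_iK_{r_i}x=0,\qquad\text{although}\qquad K_{r_3}x>0\ \text{everywhere}.
\]
\item[(c)] The same $x$ satisfies $H_rx=0$ for a periodic width map with values in $[r_1,r_3]$. This map depends on $p_1$ only and has finitely many discontinuities per period.
\item[(d)] On every sufficiently fine periodic pixel grid, there are three sampled Gaussian kernels, each invertible, and binary masks for which~\eqref{eq:oleary} is singular.
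\end{itemize}
\end{theorem}

Interpolating Gaussian \emph{widths} continuously therefore always preserves injectivity. Interpolating Gaussian \emph{kernels}, even with smooth masks, may not. Part (d) concerns the type of operator used in~\cite{laroche}, although it says nothing about the particular segmentations used there.

\section{Conclusion}

For even, atomless PSFs and continuous width maps, we determined exactly when more blur means less information. In that case, which covers the Gaussian, Moffat and Kolmogorov profiles, spatially varying deblurring is injective and reduces exactly to uniform deblurring. For isotropic Gaussian blur with semiconvex squared width, the reduction also handles Gaussian and Poisson noise.

Theorems~\ref{thm:main} and~\ref{thm:noise} concern the continuous model~\eqref{eq:H}, in which the width is attached to the observation point. We have not treated its transpose or its discretization, and we report no numerical experiments. Two problems remain open: extending Theorem~\ref{thm:noise} to the whole class, and describing all PSFs for which $H_r$ is injective for every continuous $r$.

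\appendix

\section{Proof of the comparison principle}

We use three known facts about a real L\'evy process $\xi$.
\begin{itemize}
\item[(F1)] \cite[Theorem 1]{bertoinyor} The integral $\int_0^\infty e^{2\xi_t}dt$ is almost surely finite if $\xi_t\to-\infty$ almost surely. Otherwise it is almost surely infinite.
\item[(F2)] \cite[Chapter VII]{bertoin} Suppose that $\xi$ has no negative jumps and is not nondecreasing. Then $\Psi(\lambda)=\log\E e^{-\lambda\xi_1}$ is finite for $\lambda\ge0$. For $a,\gamma>0$, the time $\zeta_a=\inf\{t:\xi_t<-a\}$ satisfies $\E e^{-\gamma\zeta_a}=e^{-a\lambda(\gamma)}$, where $\lambda(\gamma)$ is the positive solution of $\Psi(\lambda)=\gamma$.
\item[(F3)] \cite{dufresne} If $\xi$ is a standard Brownian motion with drift $-\mu<0$, then $\int_0^\infty e^{2\xi_t}dt$ has the law of $1/(2\Gamma_\mu)$, where $\Gamma_\mu$ is a Gamma variable of shape $\mu$ and scale $1$.
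\end{itemize}
Throughout, $Y'$ denotes a variable of law $k$ that is independent of everything else.

\begin{lemma}\label{lem:mixture}
Assume Theorem~\ref{thm:main}(i). Let $r$ be an even continuous width map with $r(0)\le1$. There is a symmetric random vector $Q$ such that $Q+r(Q)Y'$ has law $k$.
\end{lemma}

\begin{proof}
Apply (i) with $r'=r+1-r(0)$ and evaluate at $p=0$. This gives $|\int x\,dk|\le\|H_rx\|_\infty$.

Let $\mathcal C$ be the space of continuous functions on the compact space $\R^d\cup\{\infty\}$. By dominated convergence, $H_r$ maps $\mathcal C$ into itself and preserves the value at infinity. The functional $H_rx\mapsto\int x\,dk$ is well defined on $H_r\mathcal C$, has norm at most $1$, and sends $1$ to $1$. By the Hahn--Banach and Riesz theorems, it is integration against a probability measure $\omega$ on $\R^d\cup\{\infty\}$.

For compactly supported $x$ we obtain $\int x\,dk=\int_{\R^d}H_rx\,d\omega$. Letting $x$ increase to $1$ shows that $\omega(\R^d)=1$. Hence $Q\sim\omega$ gives the required law. Since $k$ and $r$ are even, $\omega$ can be replaced by its symmetrization.
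\end{proof}

For $x\in C_c^\infty(\R^d)$, define the image at logarithmic width $\rho$ by
\[
u(p,\rho)=\E\,x(p+e^\rho Y).
\]

\begin{lemma}\label{lem:regular}
The function $u$ is smooth. Each of its derivatives is bounded on $B\times\R$ for every ball $B\subset\R^d$. As $\rho\to-\infty$, we have $u(p,\rho)\to x(p)$, while $\partial_\rho u$ and $\partial_\rho^2u$ tend to $0$. As $\rho\to+\infty$, we have $\sup_p|u(p,\rho)|\to0$.
\end{lemma}

\begin{proof}
Put $z=p+e^\rho Y$. A derivative in $\rho$ acts on $x(z)$ as the operator $\langle z-p,\nabla_z\rangle$. Since $x$ has compact support, all the resulting integrands are bounded for $p\in B$, uniformly in $\rho$ and $Y$. Dominated convergence gives the smoothness, the bounds and the limits at $-\infty$.

Finally, $|u(p,\rho)|$ is at most $\|x\|_\infty$ times the $k$-measure of a ball of radius $O(e^{-\rho})$. A finite measure without atoms gives uniformly small mass to small balls.
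\end{proof}

Let $\chi(s)=\min(s,1)$. For $c\in\R$ and a finite measure $\nu$ on $[0,\infty)$, the operator
\begin{equation}\label{eq:L}
L\varphi(\rho)=c\,\varphi'(\rho)+\frac{\nu(\{0\})}2\varphi''(\rho)+\int_{(0,\infty)}\frac{\varphi(\rho+s)-\varphi(\rho)-\chi(s)\varphi'(\rho)}{\chi(s)^2}\,\nu(ds)
\end{equation}
generates a L\'evy process without negative jumps.

\begin{lemma}\label{lem:generator}
Assume Theorem~\ref{thm:main}(i). There are $\Sigma\succeq0$, $c$ and $\nu$, not all zero, such that for every $x\in C_c^\infty$,
\begin{equation}\label{eq:pde}
\tfrac12e^{2\rho}\tr\big(\Sigma\nabla_p^2u\big)+Lu=0\qquad\text{on }\R^d\times\R ,
\end{equation}
where $L$ acts on the variable $\rho$.
\end{lemma}

\begin{proof}
1) \textbf{Narrow wells.} For $n\ge2$, define $r_n$ by
\[
\log r_n(p)=\min\big(n^2|p|-1/n,\;n\big).
\]
Let $Q$ be given by Lemma~\ref{lem:mixture} for $r_n$, and put $R=\log r_n(Q)$. Then
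\begin{equation}\label{eq:mean}
u(0,0)=\E\,u(Q,R),\qquad R\ge-1/n,\qquad |Q|\le2/n\ \text{ on }\{R<n\}.
\end{equation}
Set
\[
m_n=\E\big[|Q|^2;R<n\big]+\E\chi(R)^2+|\E\chi(R)| .
\]
We have $m_n>0$, because $R=0$ forces $|Q|=n^{-3}$. Define
\[
\Sigma_n=\frac{\E[QQ^T;R<n]}{m_n},\qquad c_n=\frac{\E\chi(R)}{m_n},\qquad \nu_n(ds)=\frac{\chi(s)^2\Pr(R\in ds)}{m_n}.
\]
We view $\nu_n$ as a measure on the compact interval $[-1,\infty]$. Since $\tr\Sigma_n+|c_n|+\nu_n([-1,\infty])=1$, a subsequence converges to some $(\Sigma,c,\nu)$ with the same normalization. The limit $\nu$ is carried by $[0,\infty]$. This subsequence does not depend on $x$.

2) \textbf{Horizontal expansion.} We claim that
\begin{equation}\label{eq:horizontal}
\E\big[u(Q,R)-u(0,R)\big]=\frac{m_n}2\tr\big(\Sigma_n\nabla_p^2u(0,0)\big)+o(m_n).
\end{equation}
The event $\{R=n\}$ has probability at most $m_n$. On it, both values of $u$ are $o(1)$ by Lemma~\ref{lem:regular}, so it contributes $o(m_n)$.

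On $\{R<n\}$ we use Taylor's formula in $p$. The linear term has mean zero, since $Q$ is symmetric and $R$ is an even function of $Q$. The cubic remainder contributes $O(m_n/n)$. In the quadratic term, Lemma~\ref{lem:regular} gives $\nabla_p^2u(0,R)=\nabla_p^2u(0,0)+O(|\chi(R)|)$. The resulting error is at most a constant times
\[
\E\big[|Q|^2|\chi(R)|;R<n\big]\le\frac2n\,\E\big[|Q|\,|\chi(R)|;R<n\big]\le\frac{2m_n}n ,
\]
by the Cauchy--Schwarz inequality. This proves~\eqref{eq:horizontal}.

3) \textbf{Passage to the limit.} Put $\varphi=u(0,\cdot)$ and
\[
\tilde\varphi(s)=\frac{\varphi(s)-\varphi(0)-\chi(s)\varphi'(0)}{\chi(s)^2}.
\]
This function extends continuously to $[-1,\infty]$, with $\tilde\varphi(0)=\varphi''(0)/2$ and $\tilde\varphi(\infty)=-\varphi(0)-\varphi'(0)$. We combine~\eqref{eq:mean} with~\eqref{eq:horizontal}, divide by $m_n$ and take the limit:
\[
\tfrac12\tr\big(\Sigma\nabla_p^2u(0,0)\big)+c\,\varphi'(0)+\int_{[0,\infty]}\tilde\varphi\,d\nu=0 .
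\]
Now apply this identity to the image $z\mapsto x(p+e^\rho z)$. With $\kappa=\nu(\{\infty\})$, and with $L$ built from $c$ and the restriction of $\nu$ to $[0,\infty)$, we obtain
\[
\tfrac12e^{2\rho}\tr\big(\Sigma\nabla_p^2u\big)+Lu=\kappa\,(u+\partial_\rho u)\qquad\text{at every }(p,\rho).
\]
Let $\rho\to-\infty$. By Lemma~\ref{lem:regular} and dominated convergence in~\eqref{eq:L}, the left side tends to $0$. The right side tends to $\kappa\,x(p)$. Hence $\kappa=0$, which proves~\eqref{eq:pde}. The normalization shows that $(\Sigma,c,\nu)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\Sigma$ and $\xi$, let $B$ be a Brownian motion with covariance $\Sigma$, independent of $\xi$. Set
\[
V_t=\int_0^te^{\xi_{s-}}\,dB_s,\qquad J_t=\int_0^te^{2\xi_s}\,ds .
\]
Conditionally on $\xi$, the vector $V_t$ has law $\mathcal N(0,J_t\Sigma)$.

\textbf{a) (iii) implies (ii), and (ii) implies (i).} By (F1), $J$ is finite. Thus $V_t$ converges almost surely, and by~\eqref{eq:class} its limit $V_\infty$ has law $k$. For a finite stopping time $S$, the strong Markov property of $(\xi,B)$ gives
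\begin{equation}\label{eq:restart}
V_\infty=V_S+e^{\xi_S}Y',
\end{equation}
where $Y'$ has law $k$ and is independent of the past at time $S$.

Fix $p$ and define
\[
Q_t=p+r'(p)V_t,\qquad D_t=r'(p)e^{\xi_t}-r(Q_t),\qquad S=\inf\{t\ge0:D_t<0\}.
\]
The process $D$ is right-continuous and $D_0\ge0$. It has no negative jumps, because $\xi$ has none and both $Q$ and $r$ are continuous. It is eventually negative, because $e^{\xi_t}\to0$ and $\inf r>0$. Therefore $S<\infty$ and $D_S=0$.

The event $\{S<t\}$ is the union of the events $\{D_s<0\}$ over rational $s<t$. So $S$ is a stopping time of the right-continuous filtration, and it is jointly measurable in $p$ and the path. Let $W(p,\cdot)$ be the law of $Q_S$. By~\eqref{eq:restart} and $D_S=0$,
\[
(H_{r'}x)(p)=\E\,x(Q_\infty)=\E\,x\big(Q_S+r(Q_S)Y'\big)=(WH_rx)(p).
\]
This proves (ii). An averaging does not increase the sup norm, so (ii) implies (i).

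\textbf{b) (i) implies (iii).} Take $\Sigma$ and $L$ from Lemma~\ref{lem:generator}, and let $\xi$ be generated by $L$. By It\^o's formula and~\eqref{eq:pde}, the process $u(V_t,\xi_t)$ is a local martingale. It is bounded, hence a martingale. As this holds for every $x\in C_c^\infty$, the vector $V_t+e^{\xi_t}Y'$ has law $k$ for every $t$. Equivalently,
\begin{equation}\label{eq:fixed}
\hat k(\theta)=\E\Big[\exp\big(-\tfrac12\theta^T\Sigma\theta\,J_t\big)\,\hat k(e^{\xi_t}\theta)\Big].
\end{equation}

Suppose that $\Sigma=0$. Since $k(\{0\})=0$, the variables $\log|Y|$ and $\xi_1+\log|Y'|$ are finite and have the same law. The characteristic function of $\log|Y|$ is nonzero near the origin, so that of $\xi_1$ equals $1$ there. Hence $\xi_1=0$ almost surely. Uniqueness in the L\'evy--Khintchine formula gives $c=0$ and $\nu=0$, which contradicts Lemma~\ref{lem:generator}. So $\Sigma\ne0$.

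Suppose that $\xi$ does not tend to $-\infty$. Then $J_t\to\infty$ by (F1), and~\eqref{eq:fixed} gives $\hat k(\theta)=0$ whenever $\theta^T\Sigma\theta>0$. Such $\theta$ accumulate at the origin, where $\hat k$ is continuous and equals $1$. This is impossible.

Thus $\xi_t\to-\infty$. Letting $t\to\infty$ in~\eqref{eq:fixed} yields~\eqref{eq:class}.

\textbf{c) Injectivity.} If $H_rx=0$, then (ii) with $b=\sup r$ gives $K_bx=0$. Convolving with a Gaussian, we get $g*x=0$ for some $g\in L^1$. Since $\hat k>0$ by~\eqref{eq:class}, the transform of $g$ has no zero. By Wiener's theorem, the translates of $g$ span a dense subspace of $L^1$. Hence $x=0$ almost everywhere.
\end{proof}

\section{Application to noisy data}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Write $\tau=r^2$ and $v=b^2$. The function $\tau$ is continuous, being convex up to a quadratic. Let $B$ be a standard Brownian motion, and set
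\[
S=\inf\{t\ge0:\ v-t<\tau(p+B_t)\}.
\]
Then $S<v$ and $v-S=\tau(p+B_S)$. Let $W(p,\cdot)$ be the law of $p+B_S$. The strong Markov property gives
\[
(K_bx)(p)=\E\,x(p+B_v)=\E\,(H_rx)(p+B_S)=(WH_rx)(p).
\]

\textbf{a) Discrete stopping.} Fix $h>0$, and let $\eta$ be uniform on $[0,h)$ and independent of $B$. Let $S_h$ be the first of the times $t_j=\eta+jh$, $j\ge0$, at which $v-t_j<\tau(p+B_{t_j})$. We compute the measure
\[
\omega_h(A)=\int\Pr(p+B_{S_h}\in A)\,dp .
\]
Lebesgue measure is reversible for Brownian motion. So, when $p$ is distributed according to Lebesgue measure, the positions at times $t_j,t_{j-1},\dots,t_0$ are distributed as $q,\,q+B_h,\dots,\,q+B_{jh}$, with $q$ distributed according to Lebesgue measure.

Put $\ell=v-t_j$ and $Z_i=\tau(q+B_{ih})-ih$. In the reversed variables, the event $S_h=t_j$ reads
\[
\ell<Z_0\qquad\text{and}\qquad \ell\ge Z_i\quad\text{for }1\le i\le j .
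\]
For $i>j$ the inequality $\ell\ge Z_i$ holds automatically, since $\ell+ih>v\ge\tau$. After summing over $j$ and averaging over $\eta$, the variable $\ell$ ranges over $(-\infty,v]$ with density $1/h$. As $Z_0\le v$, the measure $\omega_h$ has density
\[
\omega_h(q)=\frac1h\,\E\Big(Z_0-\sup_{i\ge1}Z_i\Big)^{+}=\frac1h\,\E\Big[\sup_{i\ge0}Z_i-\sup_{i\ge1}Z_i\Big].
\]
Define the bounded function $\Phi(q)=\E\sup_{i\ge0}Z_i$. By the Markov property, $\E\sup_{i\ge1}Z_i=\E\Phi(q+B_h)-h$. Therefore
\begin{equation}\label{eq:density}
\omega_h(q)=1+\frac{\Phi(q)-\E\Phi(q+B_h)}h .
\end{equation}

\textbf{b) Convexity.} For each path and each $i$, the function $q\mapsto Z_i+\frac M2|q|^2$ is convex. Suprema and expectations preserve convexity, so $\Phi+\frac M2|\cdot|^2$ is convex. Jensen's inequality gives
\[
\E\Phi(q+B_h)\ge\Phi(q)-\tfrac12Mdh .
\]
By~\eqref{eq:density}, $\omega_h(q)\le C$ for all $q$ and $h$.

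\textbf{c) The limit $h\to0$.} The set of times defining $S$ is open in $[0,\infty)$. It therefore contains intervals arbitrarily close to $S$, and so $S_h\to S$ almost surely. For open $A$, Fatou's lemma gives
\[
\int W(p,A)\,dp\le\liminf_{h\to0}\omega_h(A)\le C|A| .
\]
Outer regularity of Lebesgue measure extends this to Borel sets, which proves~\eqref{eq:column}.

\textbf{d) Simulation.} By Jensen's inequality and~\eqref{eq:column},
\[
\|Wg\|_2^2\le\int W(g^2)\,dp\le C\|g\|_2^2 .
\]
The operator $H_r$ is bounded on $L^2$, since its kernel is dominated by a multiple of that of $K_b$. The identity $K_b=WH_r$ is an identity of nonnegative kernels, so it holds on $L^2$. This gives the stated $L^2$ inequality.

We also get $WW^*\preceq C\,\Id$. The output $y'$ of the first two steps of Algorithm~\ref{alg} is Gaussian, with mean $K_bx$ and covariance
\[
\sigma^2WW^*+\sigma^2(C\,\Id-WW^*)=C\sigma^2\,\Id .
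\]
This proves (a).

For (b), use~\eqref{eq:column} to write $W(p,dq)\,dp=\omega(q)\,dq\,\pi(q,dp)$, where $\omega\le C$ and $\pi$ is a Markov kernel. Independently for each observed point $q$, keep it with probability $\omega(q)/C$ and move it according to $\pi(q,\cdot)$. The result is a Poisson process of intensity $WH_rx/C=K_bx/C$.
\end{proof}

\section{Masks and examples}

\subsection{Proof of Proposition~\ref{prop:masks}}\label{app:masks}

\begin{proof}
Put $G=HK_P^{-1}=\sum_iU_iK_iK_P^{-1}$. Its rows sum to one.

Under (iii), the off-diagonal entries of $G$ are nonpositive. At a pixel $p$ where a vector $\phi$ is minimal, we then have $(G\phi)_p\le\phi_p$. Hence $G\phi\ge0$ implies $\phi\ge0$. So $G$ is invertible and $G^{-1}=K_PH^{-1}$ is stochastic. This is (ii), which clearly implies (i).

Assume (i), and choose the masks that use $K_i$ at one pixel $p$ and $K_P$ elsewhere. Then $G$ is invertible and $G^{-1}$ does not increase the sup norm. Since its rows sum to one, $G^{-1}$ is nonnegative. Only row $p$ of $G$ differs from the identity. So row $p$ of $G^{-1}$ has the entries $1/G_{pp}$ and $-G_{pq}/G_{pp}$, $q\ne p$. Thus $G_{pq}\le0$ for $q\ne p$. Row $p$ of $G$ is row $p$ of $K_iK_P^{-1}$, so (iii) follows.
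\end{proof}

For the remark after~\eqref{eq:resolvent}, let $\hat k=(1+|\theta|^2)^{-1}$, $\phi=K_bx$ and $\lambda=r^2/b^2$. The Fourier form of~\eqref{eq:resolvent}, applied at each point, gives $\phi=\lambda H_rx+(1-\lambda)H_r\phi$. Since $0<\inf\lambda$ and $\lambda\le1$, we obtain $\|\phi\|_\infty\le\|H_rx\|_\infty$.

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
\textbf{a)} Take $\xi_t=-t/2$, so that $J=1$.

\textbf{b)} Take $\Sigma=\Id$, and let $\xi$ be as in (F3) with $\mu=\beta-d/2$. The density of $k$ is then proportional to
\[
\int_0^\infty s^{d/2}e^{-s|z|^2}\,s^{\mu-1}e^{-s}\,ds=\Gamma(\beta)\,(1+|z|^2)^{-\beta}.
\]

\textbf{c)} The case $\alpha=2$ is (a). For $1\le\alpha<2$ we verify (ii) directly. Let $Z$ be the stable process of index $2/\alpha\in(1,2]$, without negative jumps, for which $\Psi(\lambda)=\lambda^{2/\alpha}$. Let $Q$ be an independent Brownian motion whose increments have characteristic function $e^{-t|\theta|^2}$.

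Start $Z$ at a height $a>0$, and let $\zeta$ be its first passage time below $0$. By (F2), the displacement $Q_\zeta-Q_0$ has characteristic function
\[
\E e^{-\zeta|\theta|^2}=e^{-a|\theta|^\alpha}=\hat k(a^{1/\alpha}\theta).
\]
Now start $(Q,Z)$ at $(p,r'(p)^\alpha)$, and let $S=\inf\{t:Z_t<r(Q_t)^\alpha\}$. As in the proof of Theorem~\ref{thm:main}, we have $S\le\zeta<\infty$ and $Z_S=r(Q_S)^\alpha$. The strong Markov property gives $(H_{r'}x)(p)=\E\,x(Q_\zeta)=\E\,(H_rx)(Q_S)$.

\textbf{d)} Positivity is clear from~\eqref{eq:class}. Since $\xi$ has no negative jumps, the L\'evy--Khintchine formula gives $\Psi(\lambda)\le c_0(1+\lambda^2)$ for $\lambda\ge0$ and some $c_0>0$. Hence $\lambda(\gamma)\ge\sqrt{\gamma/c_0}-1$. Before time $\zeta_1$ we have $\xi_t\ge-1$, so $J\ge e^{-2}\zeta_1$. We conclude by applying (F2) with $\gamma=\frac12e^{-2}\theta^T\Sigma\theta$.

\textbf{e)} If all moments of $k$ are finite, then $\E J^m<\infty$ for every $m\ge1$. Write $J=J_1+e^{2\xi_1}J'$, where $J_1>0$ and $J'$ is a copy of $J$ independent of $\xi_1$. Then $\E J^m>\E e^{2m\xi_1}\,\E J^m$. So $\E e^{2m\xi_1}<1$ for every $m$, which forces $\xi_1\le0$ almost surely.

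Thus $-\xi$ is a subordinator. It has no jumps, because $\xi$ has no negative jumps. So $\xi$ is a deterministic drift, $J$ is constant, and $k$ is Gaussian.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ghost}}

\begin{proof}
\textbf{a) Two kernels.} If $U_1K_1x+U_2K_2x=0$, then $(K_1x)(K_2x)\le0$ pointwise. Integrate over $\R^d$ or over a period, or sum over the grid. By Parseval's identity, the result is the integral or sum of $\hat k_1\hat k_2|\hat x|^2$. This is positive unless $x=0$.

\textbf{b) Three kernels.} Let $F(s)=\sum_{|n|<n_0}(1-|n|/n_0)e^{ins}$ be the Fej\'er kernel, and set
\[
g(s)=-1+\tfrac32F\big(s-\tfrac{2\pi}3\big)+\tfrac32F\big(s+\tfrac{2\pi}3\big)-2F(s-\pi).
\]
This is an even trigonometric polynomial of mean zero. Its coefficient of $\cos s$ is $1-1/n_0$. As $n_0\to\infty$, $F$ tends to zero uniformly away from $2\pi\mathbb Z$. We can therefore fix $n_0\ge2$ such that $g<-\frac12$ on $\{\cos s\ge-\frac14\}$.

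For an integer $N\ge1$, put
\[
s=Np_1,\qquad \delta_j=e^{-N^2(r_j^2-r_1^2)/2},\qquad m=\sqrt{\delta_2\delta_3}.
\]
Let $x$ be the trigonometric polynomial with $K_{r_1}x=m+g(s)$. Passing from $r_1$ to $r_j$ multiplies the $n$-th harmonic by $\delta_j^{n^2}$. Hence
\[
K_{r_2}x=m+(1-1/n_0)\,\delta_2\cos s+O(\delta_2^4),\qquad K_{r_3}x=m+O(\delta_3).
\]
As $N\to\infty$, the ratios $\delta_3/m$ and $m/\delta_2$ tend to zero, and so does $\delta_2$. For large $N$ we obtain
\begin{equation}\label{eq:signs}
K_{r_1}x<0\ \text{ if }\cos s\ge-\tfrac14,\qquad K_{r_2}x<0\ \text{ if }\cos s\le-\tfrac18,\qquad K_{r_3}x>0 .
\end{equation}

Let $\psi_1+\psi_2=1$ be a smooth periodic partition of unity subordinate to $\{\cos s>-\frac14\}$ and $\{\cos s<-\frac18\}$. The functions
\[
f_-=-\psi_1K_{r_1}x-\psi_2K_{r_2}x,\qquad f_+=K_{r_3}x
\]
are smooth and positive. The masks
\[
U_1=\frac{\psi_1f_+}{f_++f_-},\qquad U_2=\frac{\psi_2f_+}{f_++f_-},\qquad U_3=\frac{f_-}{f_++f_-}
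\]
sum to one and satisfy $\sum_iU_iK_{r_i}x=0$.

\textbf{c) A width map with jumps.} By~\eqref{eq:signs}, the function $b\mapsto(K_bx)(p)$ changes sign on $[r_1,r_3]$ for every $p$. Let $r(p)$ be its largest zero in this interval. Then $H_rx=0$.

The function $(p_1,b)\mapsto(K_bx)(p)$ is real analytic. So, over one period, $r$ is a function of $p_1$ definable in the o-minimal structure of restricted analytic functions. Such a function has finitely many discontinuities~\cite{dries}.

\textbf{d) Pixel grids.} On the grid $\frac{2\pi}n\mathbb Z^d$ modulo $2\pi$, let $K_b^{(n)}$ be the convolution with the periodized Gaussian of width $b$, sampled and normalized to sum one. Its eigenvalues are positive by the Poisson summation formula, and it depends continuously on $b$. By convergence of Riemann sums, \eqref{eq:signs} holds for the matrices $K_{r_i}^{(n)}$ when $n$ is large.

At each pixel, the three values $K_{r_i}^{(n)}x$ then include a positive one and a negative one. So there are strictly positive masks with $Hx=0$. We now use a determinant argument familiar from complementarity theory~\cite{sznajder}. Expanding by rows,
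\[
0=\det H=\sum_{\iota}\Big(\prod_pU_{\iota(p)}(p)\Big)\det H^{\iota},
\]
where $\iota$ ranges over the labelings of the pixels by $\{1,2,3\}$, and $H^\iota$ is the operator with the corresponding binary masks. All the weights are positive, and constant labelings have positive determinant. Hence $\det H^\iota<0$ for some $\iota$.

Keep this labeling and move the three widths linearly to $(r_1,r_1,r_1)$, where the determinant is positive. It vanishes at some intermediate triple of widths.
\end{proof}

\end{document}
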